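# Complexity of programs with P₀ and Z matrix linear complementarity constraints and few design variables

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear program with P₀ and Z matrix linear complementarity constraints has a convex reformulation if the complementarity variables have nonnegative costs. We determine its complexity without this assumption. Fix the number $n$ of design variables and the algebraic multiplicity $s$ of the zero eigenvalue of the matrix. For arbitrary costs, the problem is polynomially solvable if $n+s\le1$ and strongly NP-hard otherwise. For nonpositive costs, it is polynomially solvable if $s=0$ or $n+s\le2$ and strongly NP-hard otherwise. Our main result is that two design variables give NP-hardness even when the matrix is prescribed to be the five-point Laplacian. Consequently, tracking-type optimal control of the finite difference obstacle problem is NP-hard with two scalar controls in every space dimension greater than one. It is polynomially solvable with one control, and with any fixed number of controls in dimension one. The hardness results for grids use data with polynomially many digits.

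**Keywords** Linear complementarity constraints · Z-matrix · Least element solution · Obstacle problem · NP-hardness

**Mathematics Subject Classification** 90C33 · 90C60 · 49J40

## 1 Introduction

Design and control problems with unilateral conditions lead to linear complementarity constraints (LCC)

$$0\le y\perp w:=p+Nx+My\ge0, \tag{1.1}$$

where $x\in R^n$ is the design variable and $y\in R^m$ is the state. We study the linear program with linear complementarity constraints [10]

$$\begin{array}{ll}\text{minimize}& c^Tx+d^Ty\\ \text{subject to}& Ax\le b,\quad 0\le y\perp p+Nx+My\ge0,\end{array} \tag{1.2}$$

and the tracking problem

$$\begin{array}{ll}\text{minimize}& \frac12\|y-\bar y\|_2^2+\frac\alpha2\|x\|_2^2\\ \text{subject to}& 0\le y\perp p+Nx+My\ge0,\end{array} \tag{1.3}$$

where $\alpha\ge0$. When $M$ is a discrete Laplacian, (1.3) is the discretized optimal control problem for the obstacle problem [1,12], with $n$ scalar controls.

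All data are rational, and running times are measured in their encoding length. The decision versions ask for a feasible point with objective value at most a given number. They belong to NP, because fixing the complementarity pattern leaves a linear or convex quadratic program. We write $t_+=\max(t,0)$, and $\|\cdot\|$ is the maximum norm.

Recall that a Z-matrix has no positive off-diagonal entry, a P₀-matrix has no negative principal minor, and an M-matrix is a Z-matrix with a nonnegative inverse. Let $M$ be a P₀ and Z matrix and $q(x)=p+Nx$. We use three known facts.

**(F1)** If $\{y\ge0\mid q(x)+My\ge0\}$ is nonempty, it has a least element $y(x)$, which solves (1.1) and can be found by linear programming. If $M$ is an M-matrix, $y(x)$ exists for all $x$ and is the only solution [6].

**(F2)** Each component of $y(\cdot)$ is convex. If $\mathcal J$ is the support of $y(x)$, then $M_{\mathcal{JJ}}$ is an M-matrix [5, Theorem 3.2 and the proof of Theorem 3.3].

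**(F3)** Let $M$ be singular and irreducible, where we count the $1\times1$ zero matrix as irreducible. Then zero is a simple eigenvalue with an eigenvector $r>0$, and all proper principal submatrices are M-matrices [3, Chap. 6]. When $y(x)$ exists, the solution set is $\{y(x)+\lambda r\mid\lambda\ge0\}$ if $q(x)+My(x)=0$, and $\{y(x)\}$ otherwise [5, Theorem 3.4].

Chen and Xiang [5] deduced from (F2) that (1.2) is equivalent to a convex program if $d\ge0$. Their argument needs an objective that is nondecreasing in $y$, so it does not cover (1.3) in general. We ask whether the convexity of the solution function still permits efficient global optimization, at least when there are few design variables.

For (1.2) we obtain a complete answer. Let $s$ be the algebraic multiplicity of the zero eigenvalue of $M$. For fixed $n$ and $s$, Sects. 2 and 3 prove the following classification.

| Costs | Polynomial time | Strongly NP-hard |
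|---|---|---|
| $d\ge0$ | always (known) | none |
| $d\le0$ | $s=0$ or $n+s\le2$ | all other cases |
| $d$ arbitrary | $n+s\le1$ | all other cases |

The reductions behind this table choose $M$ freely. In applications, $M$ comes from a differential operator. Our main result, Theorem 4.1, shows that (1.2) with $n=2$ is NP-hard for the five-point Laplacian itself. It holds equally for every efficiently computable, diagonally dominant nearest-neighbour M-matrix scheme whose couplings are uniformly bounded below relative to the diagonal. Only the grid size, the load $p$, the cost $d$ and the positions of two point forces depend on the instance. In Sect. 5 we deduce the complexity of (1.3) for these schemes, for every fixed number of controls and every space dimension.

The closest hardness result that we know is due to Sugishita and Carvalho [15], who proved that bilevel linear programming is NP-complete with one upper-level variable. One parameter also produces exponentially many pieces in parametric quadratic programming, see [11]. Theorem 2.1 shows that an M-matrix admits no such one-parameter construction. Triangular M-matrix LCC describe input convex neural networks [2]. The hardness results of [8] for shallow networks require a growing input dimension. For discretized obstacle control, a sufficient condition for global optimality is given in [1]. We know of no earlier hardness result for that problem with a fixed number of controls.

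## 2 $M$ is an M-matrix

In this section we compare one design variable with two. We state the first result for P₀ and Z matrices, as needed in Sect. 3. It follows directly from (F2).

**Theorem 2.1** *Let $M$ be a P₀ and Z matrix and $n=1$. In polynomial time one can cover the domain of $y(\cdot)$ by at most $4m+1$ closed intervals and find an affine formula for $y(\cdot)$ on each. In particular, if $M$ is an M-matrix and $n=1$, then (1.2) and (1.3) are polynomially solvable.*

*Proof* The domain is a closed interval, found by linear programming. Each $y_i(\cdot)$ is convex and nonnegative, so its zero set is an interval. These intervals have at most $2m$ endpoints. Hence $y(x)$ has at most $4m+1$ different supports.

For such a support $\mathcal J$, let $y^{\mathcal J}(x)$ equal $-M_{\mathcal{JJ}}^{-1}q_{\mathcal J}(x)$ on $\mathcal J$ and zero elsewhere. The closed interval

$$T_{\mathcal J}=\{x\mid y^{\mathcal J}(x)\ge0,\ q(x)+My^{\mathcal J}(x)\ge0\}$$

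contains every $x$ at which the support is $\mathcal J$. Any $y\ge0$ with $q(x)+My\ge0$ satisfies $M_{\mathcal{JJ}}y_{\mathcal J}\ge-q_{\mathcal J}(x)$, and thus $y\ge y^{\mathcal J}(x)$. Therefore $y(x)=y^{\mathcal J}(x)$ on $T_{\mathcal J}$.

Now repeatedly choose an uncovered point of the domain, compute its support $\mathcal J$, and add $T_{\mathcal J}$ to the cover. Each step finds a new support. The endpoints have polynomial length, so the points can be chosen with polynomial length. Finally, for an M-matrix, minimize the objective on each interval. ∎

With two design variables, we can fold the plane repeatedly by convex nondecreasing maps. Let $\rho\ge4$ and $(u_1,v_1)=(x_1,x_2)$. For $i=1,\dots,k$, define

$$\begin{aligned}t_i&=(u_i-2)_+,& u_{i+1}&=(2+\rho(t_i+f_i-1))_+,\\ f_i&=(v_i-2)_+,& v_{i+1}&=(2+\rho(u_i+v_i-4))_+.\end{aligned} \tag{2.1}$$

Each variable is the positive part of an affine function of $x$ and the preceding variables, with nonnegative coefficients. Any such recursion is an LCC with a unit lower triangular Z-matrix and $N\le0$.

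**Lemma 2.1** *For every $\beta\in\{0,1\}^k$ there is $x\in[0,4]^2$ such that $t_i=0$ if $\beta_i=0$, and $|t_i-1|\le2/\rho$ if $\beta_i=1$.*

*Proof* We solve (2.1) backwards from $u_{k+1}=v_{k+1}=2$. Given $(u_{i+1},v_{i+1})\in[0,4]^2$, set

$$\xi=1+(u_{i+1}-2)/\rho,\qquad \zeta=(v_{i+1}-2)/\rho-\xi.$$

Then $|\xi-1|\le2/\rho$ and $-2\le\zeta\le0$. Take $(u_i,v_i)=(2+\xi,2+\zeta)$ if $\beta_i=1$, and $(2+\zeta,2+\xi)$ otherwise. Both points lie in $[0,4]^2$. Both give $t_i+f_i=\xi$ and $u_i+v_i-4=\xi+\zeta$, so (2.1) holds. ∎

**Theorem 2.2** *Problem (1.2) is strongly NP-hard when $n=2$, $M$ is a unit lower triangular M-matrix, $c=0$, and $d$ has exactly one negative entry. It is NP-hard even to distinguish optimal value $0$ from optimal value at most $-1$.*

*Proof* Let $G$ be a graph on $\{1,\dots,k\}$ with edge set $E$, and let $1\le\kappa\le k$ be an integer. It is NP-complete to decide whether $G$ has an independent set of size $\kappa$ [9]. Take $\rho=32k$ and extend (2.1) by

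$$g_i=(4t_i-3)_+,\qquad h_i=(\rho t_i-\rho-2)_+,\qquad e_{ij}=(4t_i+4t_j-5)_+\quad(ij\in E),$$

$$\omega=\Big(4\sum_i g_i-4\kappa+2\Big)_+.$$

Put $P=\sum_i h_i+\sum_{ij\in E}e_{ij}$, and minimize $4P-\omega$ over $x\ge0$. All data are integers of magnitude $O(k)$.

Suppose that an independent set of size $\kappa$ exists, and apply Lemma 2.1 to its indicator vector. Then $P=0$ and $\sum g_i\ge\kappa(1-8/\rho)\ge\kappa-\frac14$. Hence $\omega\ge1$.

Suppose that no such set exists. For any $x$, let $S=\{i\mid g_i>0\}$. We have $g_i-h_i\le1+8/\rho$ for all $i$, and $e_{ij}\ge1$ for every edge inside $S$. Deleting one end of each such edge leaves an independent set. Thus, with $E(S)$ denoting these edges,

$$\sum_i g_i-P\le|S|+\tfrac14-|E(S)|\le\kappa-\tfrac34.$$

It follows that

$$\omega\le4P\quad\text{for all }x. \tag{2.2}$$

The optimal value is then zero, attained at the point of Lemma 2.1 with $\beta=0$. ∎

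**Example 2.1** Let $k=2$ and $\rho=4$. The points

$$x=(\tfrac32,\tfrac{11}4),\quad(\tfrac{11}4,\tfrac32),\quad(\tfrac12,\tfrac{13}4),\quad(\tfrac{13}4,\tfrac12)$$

give $(t_1,t_2)=(0,0)$, $(\frac34,0)$, $(0,1)$, $(\frac54,1)$, respectively. All four give $(u_3,v_3)=(2,2)$.

**Remark 2.1** Repeated folding is a familiar device for networks with weights of both signs [16]. Using an additional dimension to make a system monotone is in the spirit of Smale's construction [14].

## 3 $M$ is a P₀ and Z matrix

In this section we allow $M$ to be singular. Permute it to block lower triangular form with irreducible diagonal blocks. By (F3), exactly $s$ of these blocks are singular. We show that a singular block can act either as a design variable or as a constraint.

For an M-matrix, let $\phi(q)$ denote the solution of the complementarity problem with constant vector $q$. The map $\phi$ is componentwise convex and positively homogeneous. Hence

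$$\lambda\phi(q')-\phi(-q)\le\phi(q+\lambda q')\le\phi(q)+\lambda\phi(q')\qquad(\lambda\ge0). \tag{3.1}$$

**Theorem 3.1** *Fix $n,s\ge0$. Consider (1.2) for P₀ and Z matrices whose zero eigenvalue has algebraic multiplicity $s$.*

1. *For $d\ge0$, the problem is polynomially solvable.*
2. *For arbitrary $d$, it is polynomially solvable if $n+s\le1$. Otherwise it is strongly NP-hard, even if $d$ has only one negative entry.*
3. *For $d\le0$, it is polynomially solvable if $s=0$ or $n+s\le2$. Otherwise it is strongly NP-hard, even if $d$ has only one nonzero entry.*

*Proof* Part 1 follows from (F1), as in [5]. Drop the orthogonality condition, solve the resulting linear program, and replace $y$ by the least element.

*Part 2.* Let $\mathcal I$ contain one index from each singular block, and let $\mathcal K$ be its complement. By (F3), $M_{\mathcal{KK}}$ is an M-matrix. Thus $y_{\mathcal K}$ is a solution function of the $n+s$ parameters $(x,y_{\mathcal I})$. If $n+s\le1$, Theorem 2.1 gives its affine pieces. We solve one linear program for each piece and each pattern of $0\le y_{\mathcal I}\perp w_{\mathcal I}\ge0$.

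In the proof of Theorem 2.2 we have $N\le0$, and the only constraints on $x$ are $x\ge0$. Either $x_j$ can therefore be made a component of $y$, with the condition $0\le x_j\perp0$. The enlarged matrix is a triangular Z-matrix with one more zero diagonal entry. This proves hardness whenever $n+s=2$. Unused variables cover larger $n$ and $s$.

*Part 3.* Let $s\ge1$ and $n+s\ge3$. To the instance just described, append a variable $y_0$ with

$$0\le y_0\perp-P\ge0,$$

and minimize $-\omega$. This adds one singular block and forces $P=0$. The point found in Theorem 2.2 and (2.2) show that the optimal value is at most $-1$ if the independent set exists, and zero otherwise.

Next let $s=0$. Since $n$ is fixed, we can compute in polynomial time finite sets $V$ and $W$ with $\{x\mid Ax\le b\}=\operatorname{conv}V+\operatorname{cone}W$. Assume that this polyhedron is nonempty. If $c^T\xi+d^T\phi(N\xi)<0$ for some $\xi\in W$, then the problem is unbounded by (3.1). Otherwise (3.1) shows that moving along these directions cannot lower the objective. The objective is concave, so its minimum is attained in $V$.

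Finally let $s\ge1$ and $n+s\le2$. Let $\mathcal S$ be the last singular block, with null vector $r>0$, and let $\mathcal W$ consist of the later indices. Now let $\mathcal I$ contain one index from each of the other singular blocks, and let $\mathcal K$ be its complement. The vector $(x,y_{\mathcal I})$ has dimension at most one.

Fix this vector, and suppose that the complementarity problem in $y_{\mathcal K}$ is feasible, with least element $\hat y$. The components before $\mathcal S$ are uniquely determined, and so is $w_{\mathcal I}$. By (F3), $y_{\mathcal S}=\hat y_{\mathcal S}+\lambda r$, where $\lambda>0$ is permitted exactly when $w_{\mathcal S}=0$ at $\hat y$. Then $y_{\mathcal W}$ is given by the solution map $\phi$ of the M-matrix $M_{\mathcal{WW}}$. Put

$$\chi=d_{\mathcal S}^Tr+d_{\mathcal W}^T\phi(M_{\mathcal{WS}}r).$$

By (3.1), $\lambda=0$ is optimal if $\chi\ge0$, while the objective tends to $-\infty$ along the ray if $\chi<0$.

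Thus the problem is unbounded if $\chi<0$ and some feasible point with $y_{\mathcal K}=\hat y$ has $w_{\mathcal S}=0$. Otherwise we may restrict to $y_{\mathcal K}=\hat y$. By Theorem 2.1, both the test and the restricted problem reduce to $O(m)$ linear programs. ∎

## 4 $M$ is a grid matrix

Fix a dimension $\nu$ and a rational number $0<\theta\le\frac14$. An M-matrix indexed by $\{1,\dots,L\}^\nu$ is called a *grid matrix* if its row sums are nonnegative and

$$M_{aa}=1,\qquad M_{aa'}\le-\theta\ \text{ for grid neighbours }a,a',\qquad M_{aa'}=0\ \text{ otherwise}.$$

A *family* consists of one grid matrix $M^{(L)}$ for each $L$, computable in time polynomial in $L$. Symmetry is not required. The standard finite difference Dirichlet Laplacians, divided by their diagonal entry, form a family.

For a graph $G$ on $\{1,\dots,k\}$ and $\beta\in\{0,1\}^k$, let $\operatorname{cut}(\beta)$ be the number of edges $ij$ with $\beta_i\ne\beta_j$. Computing its maximum $\operatorname{mc}(G)$ is NP-hard [9].

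**Theorem 4.1** *Fix a family of grid matrices with $\nu\ge2$. Given $G$, one can compute in polynomial time a grid size $L$, a matrix $N$ consisting of two coordinate vectors, vectors $p,d$ and numbers $d_0,Y$ with the following properties for $M=M^{(L)}$.*

1. *Every solution $(x,y)$ of (1.1) satisfies $d^Ty+d_0\ge-\operatorname{mc}(G)-\frac14$.*
2. *Some solution with $\|x\|,\|y\|\le2Y$ satisfies $d^Ty+d_0\le-\operatorname{mc}(G)+\frac14$.*

*Hence (1.2) is NP-hard for this family, with $n=2$, $c=0$ and no constraints on $x$.*

The construction of Sect. 2 does not transfer directly. The entries of $M$ are prescribed, every coupling acts in both directions, and in the plane connections cannot cross.

We first build a chain of folds whose operation does not depend on the precise coefficients. We then join the folds by very long paths. These paths hardly affect the solution, but they yield exact linear identities from which the objective can read products of bits.

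Assume that $G$ has an edge, and put $K=(2k+1)|E|$. Divide $\{1,\dots,K\}$ into blocks of $2k+1$ consecutive columns, one block for each edge. Define a graph $H$ as follows.

- Its vertices include $u_i,v_i$ for $1\le i\le k+1$, and $t_i,f_i,[i,1],\dots,[i,K]$ for $1\le i\le k$. We call $[i,1],\dots,[i,K]$ *row $i$*.
- Its *short edges* are the edges of the cycles
$$u_i,\ t_i,\ \text{row }i,\ u_{i+1},\ f_i,\ v_i,\ v_{i+1},\ u_i\qquad(1\le i\le k).$$
Odd rows are traversed from left to right, and even rows from right to left.
- For each edge $ij$ of $G$ with $i<j$ and each column $l$ of its block, the path $[i,l],[i+1,l],\dots,[j,l]$ consists of *long edges*. Its first vertex $[i,l]$ is *marked*.
- Every $t_i$ is also marked. Each marked vertex $a$ is joined by a long edge to a new leaf $a^*$.

All degrees are at most four. To see that $H$ is planar, draw the rows one below another on the front of an upright cylinder. The path through $u_1,t_1$, row 1, $u_2,t_2$, row 2, and so on winds down the front, with $u_i$ alternately on the left and the right. Long edges are vertical segments or end in leaves. Draw $v_1,\dots,v_{k+1}$ down the back. The remaining edges form the paths

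$$u_1,v_2,f_2,u_3,v_4,\dots\qquad\text{and}\qquad v_1,f_1,u_2,v_3,f_3,\dots,$$

which run down the two sides without crossing.

We also write $H$ for the vertex set and put $h=|H|$. We use the following embedding result [4]. A connected planar graph with $h$ vertices and degrees at most four can be drawn in polynomial time in a square grid of side $O(h)$, with its edges represented by internally disjoint grid paths.

**Lemma 4.1** *For each even $D\ge2$, a grid of side $L=O(hD)$ contains an induced subdivision of $H$, computable in time polynomial in $hD$, with the following properties. Let $Q$ be its set of subdivision vertices, and put*

$$R=M_{HH}-M_{HQ}M_{QQ}^{-1}M_{QH},\qquad r_{aa'}=-R_{aa'}/R_{aa}\quad(a'\ne a),\qquad r_{aa}=0.$$

*Then $2\theta\le R_{aa}\le1$ and $\sum_{a'}r_{aa'}\le1-2\theta$. Moreover, $r_{aa'}$ vanishes off the edges of $H$, and*

$$\begin{aligned}r_{aa'}&\ge\gamma:=\theta^{c_0h^2D}&&\text{on short edges},\\ 0<r_{aa'}&\le\eta:=(1-2\theta)^{D^2-1}/(2\theta)&&\text{on long edges},\end{aligned} \tag{4.1}$$

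*where $c_0$ is an absolute positive integer.*

*Proof* Magnify a grid drawing of $H$ by $6D$. For each long edge, choose one of its magnified unit segments. Within the middle third of that segment, insert a square wave with $D$ parallel runs of length $D$, spaced two units apart. Place the drawing in a coordinate plane, away from the boundary of that plane.

The resulting subdivision is induced. Short edges have lengths between $2$ and $c_0h^2D$, and long edges have length at least $D^2$.

The substochastic matrix $I-M$ defines a random walk with killing. Kill the walk also when it leaves $H\cup Q$. Then $(I-R)_{aa'}$ is the probability that the walk started at $a$ next visits $H$ at $a'$.

Each vertex of $Q$ has at least two grid neighbours outside $H\cup Q$. A step from it is therefore fatal with probability at least $2\theta$. Since the walk must pass through $Q$, the row sums of $I-R$ are at most $1-2\theta$. For an edge of length $\ell$ we obtain

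$$\theta^\ell\le-R_{aa'}\le(1-2\theta)^{\ell-1}.$$

Division by $R_{aa}$ gives the assertions. ∎

Set

$$B=\gamma^{-K-2},\qquad C=B^6,\qquad\rho=28k^2C^3,\qquad\rho_i=\rho^{k+1-i}.$$

For fixed $\theta$, we have $\log(1/\eta)=\Omega(D^2)$ and $\log(C\rho^k)=O(kKh^2D)$. We can therefore choose $D$ polynomial in $k$ so that

$$\eta\le\frac1{6C\rho^k}. \tag{4.2}$$

All these numbers have polynomial encoding length.

Let $\mathcal C$ consist of the leaves and all $t_i,f_i$. We study the following system in $z\in R^H$:

$$\begin{aligned}z_a&=\Big(\sum_{a'}r_{aa'}z_{a'}-\sigma_a\Big)_+,&&a\in\mathcal C,\\ z_a&=\sum_{a'}r_{aa'}z_{a'}-\sigma_a,&&a\notin\mathcal C\cup\{u_1,v_1\},\\ z_{u_{k+1}}&=z_{v_{k+1}}=0.\end{aligned} \tag{4.3}$$

Here $\sigma_{u_{i+1}}=\rho_i$ for $1\le i\le k$. The values $\sigma_{a^*}\ge0$ at the leaves are chosen below, and all other $\sigma_a$ vanish. There are no equations at $u_1$ and $v_1$, where the two controls will act.

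Let $U_i$ consist of $u_i,v_i,t_i,f_i$ and row $i$. *Stage $i$* consists of the equations at $t_i,f_i,u_{i+1},v_{i+1}$ and row $i$, regarded as equations for $z_{U_i}$.

Drop the index $i$, and write $u',v'$ for $u_{i+1},v_{i+1}$. Let $a_1$ and $a_K$ be the ends of the row adjacent to $t$ and $u'$, respectively. Collect all terms with variables outside $U_i$ in a vector $\varepsilon$. The stage becomes

$$\begin{aligned}z_a&=\sum_{a'\in U_i}r_{aa'}z_{a'}+\varepsilon_a\qquad(a\text{ in the row}),\\ z_t&=(r_{tu}z_u+r_{ta_1}z_{a_1}+\varepsilon_t)_+,\qquad z_f=(r_{fv}z_v+\varepsilon_f)_+,\\ \sigma+\varepsilon_{u'}&=r_{u'a_K}z_{a_K}+r_{u'f}z_f,\qquad \varepsilon_{v'}=r_{v'u}z_u+r_{v'v}z_v,\end{aligned} \tag{4.4}$$

with $\sigma=\rho_i$. The next lemma shows that every stage is a fold.

**Lemma 4.2** *For arbitrary $\sigma\ge0$ and $\varepsilon$, every solution of (4.4) satisfies $\|z_{U_i}\|\le C(\sigma+\|\varepsilon\|)$. If $\sigma>C\|\varepsilon\|$, there are exactly two solutions, indexed by $\beta\in\{0,1\}$ and affine in $\varepsilon$. They satisfy $z_t>0$ if $\beta=1$, $z_t=0$ if $\beta=0$, and*

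$$|z_a-\beta\sigma g_a|\le C\|\varepsilon\|\qquad\text{for }a=t\text{ and for }a\text{ in the row}. \tag{4.5}$$

*The numbers $g_a\ge1/C$ are independent of $\sigma,\varepsilon$ and computable in polynomial time.*

*Proof* By Lemma 4.1, the row equations have the unique solution

$$z_a=\pi_az_t+\tilde\varepsilon_a,\qquad\gamma^K\le\pi_a\le1,\qquad|\tilde\varepsilon_a|\le\|\varepsilon\|/(2\theta),$$

where $\tilde\varepsilon$ is linear in $\varepsilon$. Put $\mu=r_{ta_1}\pi_{a_1}\le1-2\theta$ and

$$T=\frac{r_{tu}z_u+r_{ta_1}\tilde\varepsilon_{a_1}+\varepsilon_t}{1-\mu},\qquad F=r_{fv}z_v+\varepsilon_f.$$

This is an invertible change of the variables $z_u,z_v$. The second line of (4.4) is equivalent to $z_t=T_+$, $z_f=F_+$. The last line becomes

$$\lambda_1T_++\lambda_2F_+=\sigma+\varepsilon',\qquad\lambda_3T+\lambda_4F=\varepsilon'', \tag{4.6}$$

where

$$\lambda_1=r_{u'a_K}\pi_{a_K},\quad\lambda_2=r_{u'f},\quad\lambda_3=\frac{r_{v'u}(1-\mu)}{r_{tu}},\quad\lambda_4=\frac{r_{v'v}}{r_{fv}}.$$

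All $\lambda_j$ lie in $[1/B,B]$. The terms $\varepsilon',\varepsilon''$ are linear in $\varepsilon$ and bounded in absolute value by $(1+\gamma^{-1}+\gamma^{-2})\|\varepsilon\|\le B\|\varepsilon\|$.

The first equation of (4.6) gives $T_+,F_+\le B(\sigma+B\|\varepsilon\|)$. The second then gives $|T|,|F|\le2B^4(\sigma+\|\varepsilon\|)$. Substituting back, we get

$$\|z_{U_i}\|\le3B^5(\sigma+\|\varepsilon\|)\le C(\sigma+\|\varepsilon\|).$$

Now let $\sigma>C\|\varepsilon\|$. The first equation excludes $T,F\le0$. If $T,F\ge0$, the second gives $T,F\le B^2\|\varepsilon\|$, which contradicts the first. So $T$ and $F$ have opposite signs. The only possibilities are

$$\beta=1:\quad T=\frac{\sigma+\varepsilon'}{\lambda_1},\quad F=\frac{\varepsilon''-\lambda_3T}{\lambda_4};\qquad\quad\beta=0:\quad F=\frac{\sigma+\varepsilon'}{\lambda_2},\quad T=\frac{\varepsilon''-\lambda_4F}{\lambda_3}.$$

Both have the required signs, because $(\sigma-B\|\varepsilon\|)/B^2>B\|\varepsilon\|$. Finally, (4.5) holds with $g_a=\pi_a/\lambda_1$, where $\pi_t=1$. ∎

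For a marked vertex $a\in U_i$, we now set $\tau_a=\rho_ig_a/2$ and $\sigma_{a^*}=r_{a^*a}\tau_a$. The equation at its leaf reads

$$z_{a^*}=r_{a^*a}(z_a-\tau_a)_+. \tag{4.7}$$

Let $\mathcal Z$ be the solution set of (4.3). For $z\in\mathcal Z$, let $\beta_i(z)=1$ if $z_{t_i}>0$, and $\beta_i(z)=0$ otherwise.

**Lemma 4.3** *Every $z\in\mathcal Z$ satisfies $\|z\|\le Y:=3C\rho^k$ and*

$$\Big|\frac{z_a}{\rho_ig_a}-\beta_i(z)\Big|\le\frac1{4k^2}\qquad\text{for }a=t_i\text{ and for }a\text{ in row }i. \tag{4.8}$$

*Every vector in $\{0,1\}^k$ equals $\beta(z)$ for some $z\in\mathcal Z$. If all $\sigma_a$ are replaced by zero, then (4.3) has only the zero solution.*

*Proof* Let $z\in\mathcal Z$. Put $Z_i=\max_{j\ge i}\|z_{U_j}\|$ and $Z_{k+1}=0$. By (4.7), $\|z\|=Z_1$. Let $\delta$ be the largest absolute contribution of the long edges to a stage equation. Each vertex has at most two long edges, so $\delta\le2\eta Z_1$.

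The other outside terms in stage $i$ involve only later stages. Hence its perturbation satisfies $\|\varepsilon\|\le2Z_{i+1}+\delta$, and Lemma 4.2 gives

$$Z_i\le C(\rho_i+2Z_{i+1}+\delta). \tag{4.9}$$

Since $\rho\ge4C$, backward induction yields $Z_i\le(2C+\delta)\rho_i$. By (4.2), $\delta\le(2C+\delta)/(3C)$, and so $\delta\le1$. Therefore

$$Z_i\le3C\rho_i,\qquad\|\varepsilon\|\le7C\rho_i/\rho<\rho_i/C. \tag{4.10}$$

Now (4.5) bounds the left side of (4.8) by $7C^3/\rho=1/(4k^2)$.

If all $\sigma_a$ vanish, the term $\rho_i$ is absent from (4.9). Then $Z_1\le\rho^k\delta\le Z_1/(3C)$, and $z=0$.

It remains to realize a given $\beta$. Replace the long-edge contributions to the stage equations by a prescribed vector $\xi$ with $\|\xi\|\le1$. Solve stages $k,k-1,\dots,1$ in turn, taking the solution indexed by $\beta_i$ in stage $i$. The induction above, with $\delta=1$, gives (4.10), so these solutions exist. Define the leaves by (4.7).

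The resulting $z$ depends continuously on $\xi$. Its actual long-edge contributions have absolute value at most $2\eta Y\le1$. We have thus defined a continuous map of the cube $\|\xi\|\le1$ into itself. By Brouwer's theorem it has a fixed point, which gives $z\in\mathcal Z$ with $\beta(z)=\beta$. ∎

Next we read the size of the cut from $z$. We use harmonic continuation across a rectangular network, a device from discrete inverse problems [7].

**Lemma 4.4** *One can compute in polynomial time a linear function $\psi$ such that*

$$|\psi(z)+\operatorname{cut}(\beta(z))|\le\tfrac14\qquad\text{for all }z\in\mathcal Z.$$

*Proof* Let $\mathcal L$ be the space of functions on $\mathcal Z$ that are restrictions of linear functions. By (4.7) and (4.8), each marked $a\in U_i$ satisfies the exact identities

$$z_{a^*}=r_{a^*a}\,\beta_i\,(z_a-\tau_a),\qquad\beta_iz_{a^*}=z_{a^*}.$$

For $a=t_i$ we also have $\beta_iz_a=z_a$. Hence

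$$\beta_i=\frac1{\tau_{t_i}}\Big(z_{t_i}-\frac{z_{t_i^*}}{r_{t_i^*t_i}}\Big)\in\mathcal L.$$

It follows that $\beta_iz_a$ and $\beta_iz_{a^*}$ belong to $\mathcal L$ for every marked $a\in U_i$.

Fix an edge $ij$ of $G$ with $i<j$, and let $l_0$ be the middle column of its block. Let $\mathcal V$ be the span of the functions $z_a,z_{a^*}$, where $a$ runs over the vertices of row $i$ in this block. We claim that

$$z_{[i+\ell,l]}\in\mathcal V\qquad\text{for }0\le\ell\le j-i,\quad|l-l_0|\le k-\ell.$$

This is clear for $\ell=0$. Suppose that it holds up to some $\ell<j-i$, and let $|l-l_0|\le k-\ell-1$. The equation at $[i+\ell,l]$ is linear and homogeneous. It involves that vertex, its two horizontal neighbours, its leaf or upper neighbour, and $[i+\ell+1,l]$. The last coefficient is nonzero by (4.1). Solving for the last variable proves the claim.

In particular, $z_{a(ij)}\in\mathcal V$ for $a(ij)=[j,l_0]$, and so $\beta_iz_{a(ij)}\in\mathcal L$. Thus

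$$\psi=\sum_{ij\in E,\ i<j}\Big(\frac{2\beta_iz_{a(ij)}}{\rho_jg_{a(ij)}}-\beta_i-\beta_j\Big)\in\mathcal L.$$

Since $\operatorname{cut}(\beta)=\sum_{ij\in E}(\beta_i+\beta_j-2\beta_i\beta_j)$, estimate (4.8) bounds the error by $2|E|/(4k^2)\le\frac14$. The coefficients of $\psi$ come from triangular rational systems of polynomial size. ∎

*Proof of Theorem 4.1* Let $\mathcal O$ be the set of grid vertices outside $H\cup Q$. Put

$$\mathcal T=\{u_{k+1},v_{k+1}\},\qquad\mathcal F=(H\cup Q)\setminus(\mathcal C\cup\mathcal T).$$

The columns of $N$ are the coordinate vectors of $u_1$ and $v_1$. Define $p=w^0-My^0$, where

$$y^0_a=\begin{cases}Y,&a\in\mathcal F,\\0,&\text{otherwise},\end{cases}\qquad w^0_a=\begin{cases}R_{aa}\sigma_a,&a\in H,\\0,&a\in Q,\\Y,&a\in\mathcal O.\end{cases}$$

For $y=y^0+\zeta$ we have $w=w^0+Nx+M\zeta$. Consider

$$\Phi(y)=\sum_{a\in\mathcal O\cup\mathcal T}y_a+\sum_{a\in(\mathcal F\cup\mathcal T)\setminus\{u_1,v_1\}}w_a.$$

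This is an affine function of $y$ alone, and it is nonnegative on the solutions of (1.1).

Suppose that a solution has $\Phi(y)=0$, and put $z=\zeta_H$. Then $\zeta_{\mathcal O}=0$ and $(M\zeta)_Q=0$. Hence

$$\zeta_Q=-M_{QQ}^{-1}M_{QH}z,\qquad w_a=R_{aa}\Big(z_a-\sum_{a'}r_{aa'}z_{a'}+\sigma_a\Big)\quad(a\in H\setminus\{u_1,v_1\}). \tag{4.11}$$

Complementarity on $\mathcal C$ and the vanishing of the terms of $\Phi$ give $z\in\mathcal Z$.

Conversely, let $z\in\mathcal Z$. Extend it to $\zeta$ by (4.11) and $\zeta_{\mathcal O}=0$. The matrix $-M_{QQ}^{-1}M_{QH}$ is substochastic, so $\|\zeta\|\le Y$. It follows that $y=y^0+\zeta\ge0$ and $w_{\mathcal O}\ge0$. Choose

$$x_1=-(Rz)_{u_1},\qquad x_2=-(Rz)_{v_1}.$$

Then $(x,y)$ solves (1.1), with $\Phi(y)=0$ and $\|x\|,\|y\|\le2Y$.

We define $d$ and $d_0$ by

$$d^Ty+d_0=\Lambda\Phi(y)+\psi((y-y^0)_H),$$

with $\Lambda>0$ to be chosen. Property 2 follows from the preceding paragraph and Lemmas 4.3 and 4.4.

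For property 1, note that the solution set of (1.1) is a union of polyhedra, one for each complementarity pattern. Each nonempty one is generated by points and recession directions whose encoding lengths have a uniform polynomial bound [13, Theorem 10.2]. These generators do not depend on $\Lambda$.

Along a recession direction the slope of $\Phi$ is nonnegative. Such a direction satisfies (1.1) with $p=0$. If the slope is zero, the argument for (4.11) shows that its $H$-part solves (4.3) with all $\sigma_a=0$. By Lemma 4.3, its entire $y$-part then vanishes.

All positive values and slopes of $\Phi$ at the generators are at least $2^{-\mathrm{poly}(k)}$. The values and slopes of the $\psi$-term are at most $2^{\mathrm{poly}(k)}$ in absolute value. We can therefore compute $\Lambda$ of polynomial length such that the objective has nonnegative slope along every generating direction, and is at least $1$ at every generating point with $\Phi>0$.

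The minimum is then attained at a generating point. By property 2 it is at most $\frac14$, so this point has $\Phi=0$. Its vector $z$ belongs to $\mathcal Z$, and Lemma 4.4 gives property 1. ∎

## 5 Applications

In this section we apply the results to (1.3). For a grid matrix, $y$ is the height of a membrane above a flat obstacle, $p$ is the fixed load, and the columns of $N$ are the force profiles of the controls.

**Theorem 5.1** *Fix $n\ge1$, a rational $\alpha\ge0$, and a family of grid matrices in dimension $\nu$. Consider (1.3) with input $L,p,N,\bar y$.*

1. *If $n=1$ or $\nu=1$, the problem is polynomially solvable.*
2. *If $n\ge2$ and $\nu\ge2$, its decision version is NP-complete. This holds even if the only nonzero columns of $N$ are two coordinate vectors.*

*Proof* The case $n=1$ is Theorem 2.1.

Let $\nu=1$, so that $M$ is tridiagonal. For any index set $\mathcal J$, the vector $y^{\mathcal J}(x)$ from the proof of Theorem 2.1 is computed separately on the maximal intervals of $\mathcal J$. For $i\in\mathcal J$, the affine function $y_i^{\mathcal J}(x)$ depends only on $i$ and the interval containing it. For $i\notin\mathcal J$, the function $(q(x)+My^{\mathcal J}(x))_i$ depends only on $i$ and the two possibly empty intervals adjacent to it.

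Thus only $O(m^3)$ affine functions occur. Their signs determine for which $\mathcal J$ the vector $y^{\mathcal J}(x)$ solves (1.1). For fixed $n$, their arrangement has polynomially many cells, which can be enumerated in polynomial time. One point in each cell gives an affine formula for $y(\cdot)$ on its closure. It remains to solve one convex quadratic program per cell.

For part 2, take the instance of Theorem 4.1, adding zero columns to $N$ if $n>2$. Put

$$\lambda=8(m+2\alpha)Y^2,\qquad\bar y=-\lambda d.$$

If $f$ denotes the objective of (1.3), then

$$\frac{f(x,y)}\lambda-\frac\lambda2\|d\|_2^2+d_0=d^Ty+d_0+\frac{\|y\|_2^2+\alpha\|x\|_2^2}{2\lambda}. \tag{5.1}$$

The last term is nonnegative, and it is at most $\frac14$ at the point in property 2 of Theorem 4.1. Let $\kappa$ be an integer. If $\operatorname{mc}(G)\ge\kappa$, that point makes (5.1) at most $-\kappa+\frac12$. If $\operatorname{mc}(G)\le\kappa-1$, property 1 shows that (5.1) is at least $-\kappa+\frac34$ at every feasible point. Hence the decision version is NP-hard. ∎

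**Remark 5.1** The reductions in Theorems 4.1 and 5.1 use numbers with polynomially many digits, and we do not claim strong NP-hardness there. For an M-matrix, $y(\cdot)$ has Lipschitz constant $\|M^{-1}\|\|N\|$ [5, Theorem 2.2]. For fixed $n$ and controls in a box, sampling therefore gives an $\epsilon$-optimal point in time polynomial in $1/\epsilon$, $\|M^{-1}\|$, and the length and magnitude of the data. Our theorems show that the dependence on these numerical quantities cannot in general be made polylogarithmic, unless P = NP.

## 6 Final remark

For M-matrix constraints, the convexity of the solution function gives polynomial algorithms for linear and tracking objectives with one design variable. With two design variables, one negative cost already makes (1.2) NP-hard. For a singular matrix, Theorem 3.1 shows how the Perron–Frobenius rays move this threshold. Theorems 4.1 and 5.1 show that hardness persists for the standard discretization of the obstacle problem. They leave open the complexity of (1.3) with an unconstrained control at every grid point, and that of problems whose data are samples of fixed smooth functions.
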